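# How many data sources does fair online allocation need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online allocation under a long-term fairness penalty when information about users must be bought from priced sources. Molina, Gast, Loiseau and Perchet showed that every single source can be strictly worse than a mixture. We ask how many sources are needed, and determine up to universal constants the worst-case loss per user from using only $s$ of them. For an $L$-Lipschitz penalty the loss is of order $L/s$, with no dependence on the numbers of sources or protected groups. General results on concave rewards give only $L/\sqrt s$. When the sources are ordered by quality, the loss is of order $s^{-5/4}$. In that case we also give an online algorithm whose regret is $\tilde O(\sqrt T)$, with only a logarithmic dependence on the number of sources, and which buys from $\tilde O(T^{2/5})$ of them. The exponent $2/5$ is optimal, even if the distribution of users is known.

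## 1 Introduction

A decision maker who is penalized for an unbalanced allocation often cannot observe the attributes that she must balance. Molina et al. [1] model this situation by letting her buy information on each of $T$ users from one of $K$ priced sources. They obtain regret $O(\sqrt{KT\log K})$, and they show that the penalty makes sources complementary: committing to the best source can lose a constant amount per user.

This leaves a wide range between one source and all of them. Each broker requires a contract, and each level of precision requires its own calibrated predictor. With $d$-dimensional attributes, Carathéodory's theorem shows that $d+1$ sources suffice. This is of little help when $d$ counts intersectional groups. We therefore ask: *how much is lost by a decision maker who works with only $s$ sources?*

**Our contribution.** We answer this question for arbitrary sources and for *quality ladders*, in which each source refines the previous one. Ladders model the sale of the same data at several levels of precision or privacy, which is a motivating case in [1]. The table gives the worst-case loss per user. Every entry in the last two columns is proved here, with matching upper and lower bounds.

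| Penalty | Unrelated bandit arms (known) | Arbitrary sources | Quality ladder |
|---|---|---|---|
| Lipschitz, Euclidean norm, as in [1] | $s^{-1/2}$ | $s^{-1}$ | $s^{-5/4}$ |
| Smooth | $s^{-1}$ | $s^{-2}$ | $s^{-2}$ |
| Lipschitz, arbitrary norm | $1$ | $s^{-1/2}$ | $s^{-1}$ |

Sources do better than unrelated arms because they all describe the same population. Ladders gain from a second effect. The estimated value of a user is a martingale along the ladder, so her allocation can change many times only if she is nearly marginal. The allocation of such a user is cheap to repair. We construct a repair that never uses information from a better source than the one purchased, and this yields the exponent $5/4$.

We then turn to learning. On a ladder, we replace the factor $\sqrt{K\log K}$ in the regret bound of [1] by $\log(KT)$. We also determine, up to logarithms, the trade-off between regret and the number of sources used.

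**Related work.** Online allocation with a non-separable penalty is studied in [2], and bandits with concave rewards in [3]. The closest result to our question is due to Simchi-Levi, Xu and Zhao [4]. Under resource constraints, they show that regret is linear when the switching budget is too small to visit the support of an optimal mixture. Their slope is an instance-dependent constant. We determine the worst-case slope in the model of [1].

The standard dimension-free tool for sparse mixtures is Maurey's lemma, also called the approximate Carathéodory theorem [5, 6]. Its rate is tight for general vectors [7], as is its counterpart for smooth objectives [8]. Faster rates are known for compact or smoothly parameterized dictionaries [9, 10] and for zonoids [11]. For ridge functions and zonoids, the gain in the exponent vanishes as the dimension grows. These results approximate combinations of fixed vectors, whereas our ladder bound also changes the allocation rules.

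Several of our tools come from elsewhere. Matching some directions exactly and averaging out the others is a technique from sparse approximation [10]. Rounding to an extreme point goes back to Beck and Fiala [12], and error feedback is the principle of sigma-delta quantization [13]. Our algorithm eliminates mixtures as in [4, 14] and uses dual averaging [15]. That one-sided feedback can remove a polynomial dependence on the number of arms is known for additive rewards [16].

## 2 Preliminaries

### 2.1 Model and assumptions

We use the model of [1], and postpone public contexts to Section 4.2. Users are i.i.d. copies of $(u,a,c_1,\dots,c_K)$. The utility satisfies $|u|\le\bar u$, and the protected attribute $a\in\mathbb R^d$ satisfies $\|a\|\le1$. Norms are Euclidean unless stated otherwise.

In round $t$, the decision maker chooses a source $k_t$, pays $p_{k_t}$, observes $c_{tk_t}$ and chooses $x_t\in\{0,1\}$. Her total utility is
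$$\mathcal U=\sum_{t=1}^T(u_tx_t-p_{k_t})-T\,R\Big(\frac1T\sum_{t=1}^Ta_tx_t\Big).$$
The penalty $R$ is convex and $L$-Lipschitz, with $L>0$. As in [1], we extend it to $\mathbb R^d$ with the same constant. Its conjugate $R^*$ is then infinite outside the ball of radius $L$.

The decision maker can compute
$$U_k=\mathbb E[u\mid c_k],\qquad A_k=\mathbb E[a\mid c_k]$$
from $c_k$, but she does not know the law of $c_k$. We put $B=\bar u+L$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

**Quality ladders.** An instance is a *ladder* if $c_{k-1}$ is a known function of $c_k$ for every $k\ge2$. Prices remain arbitrary.

Our bounds on the loss also cover the case where $c_{k-1}$ is only a garbling of $c_k$. Indeed, one can couple the signals as a Markov chain and replace $c_k$ by $(c_1,\dots,c_k)$, without changing the law of $(U_k,A_k)$. Our algorithm applies whenever these garblings can be simulated, as with Gaussian noise of known variances.

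### 2.2 Benchmark and regret

Define
$$\mathrm{OPT}_s=\max_{k_1,\dots,k_T}\mathbb E\Big[\max_{x\in\{0,1\}^T}\mathbb E[\,\mathcal U\mid c_{1k_1},\dots,c_{Tk_T}]\Big],$$
where the sequence of sources takes at most $s$ distinct values. Then $\mathrm{OPT}_1$ and $\mathrm{OPT}_K$ are the benchmarks static-OPT and OPT of [1]. The regret is $\mathrm{Reg}=\mathrm{OPT}_K-\mathbb E[\mathcal U]$.

A *plan* consists of a probability vector $\pi$ on $[K]$, called a mixture, and of rules $y_k=y_k(c_k)\in[0,1]$. Its value is
$$F(\pi,y)=\mathbb E[uY]-\langle p,\pi\rangle-R(\mathbb E[aY]),\qquad Y=\sum_k\pi_ky_k.$$
Let $V(\pi)=\max_yF(\pi,y)$. Let $V_s$ be the maximum of $V$ over the *$s$-sparse* mixtures, which have at most $s$ nonzero weights. The quantity we study is
$$G_s=V_K-V_s.$$

**Lemma 2.1.** *For all $s$ and $T$, we have $TV_s-L\sqrt T\le\mathrm{OPT}_s\le TV_s$.*

The proof is in Appendix A.1. Thus $G_s$ is the long-run loss per user from using only $s$ sources. Proposition 2.1 of [1] states that $G_1$ can be positive.

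## 3 Algorithm and Bounds

### 3.1 The cost of using few sources

**Theorem 3.1.** *Fix $s\ge1$, $\bar u\ge0$ and $L>0$. With suprema taken over all $K$, $d$, distributions, prices and penalties,*
$$\sup_{\text{all instances}}G_s\asymp\frac Ls,\qquad\qquad\sup_{\text{ladders}}G_s\asymp\min\Big\{\frac Ls,\ \frac{\sqrt{LB}}{s^{5/4}}\Big\}.$$

The lower bounds use $K<4s$ sources and dimension $d=O(s)$. This order of $d$ is necessary, since $G_s=0$ when $s>d$. For $L\le\bar u$, they use the statistical parity penalty of [1, Appendix A], nondecreasing prices, and a free first source.

### 3.2 Overview of the algorithm

We now consider a ladder with an unknown distribution. Write $X_k(\lambda)=U_k-\langle\lambda,A_k\rangle$. By duality (Appendix A.1),
$$V(\pi)=\min_{\|\lambda\|\le L}\Big\{\sum_k\pi_k\big(\mathbb E[X_k(\lambda)^+]-p_k\big)+R^*(\lambda)\Big\}.\tag{1}$$

**Selection part.** We maintain a set of sparse mixtures that may still be optimal. A purchase from source $k$ provides a sample of every source below it. Logarithmically many surviving mixtures therefore suffice to collect the data needed to evaluate all the others.

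**Allocation part.** As in [1], a dual parameter converts the current imbalance into an acceptance threshold. It is updated in every round and is never restarted.

### 3.3 Algorithm and implementation

Assume $T\ge4$. Put $J=\lceil\log_2T\rceil$, $\ell=\log(KT)$, $\eta=L/\sqrt T$ and $\bar\pi_k=\sum_{l\ge k}\pi_l$.

> **Algorithm 1: Fair allocation with few sources**
>
> Let $S_0=0$. Let $\mathcal C$ be the set of $s$-sparse mixtures with $\langle p,\pi\rangle\le\min_kp_k+B$.
>
> For epochs $e=1,2,\dots$, stopping after round $T$:
>
> 1. Set $q_k=\max_{\pi\in\mathcal C}\bar\pi_k$. For each $j\in[J]$, take the largest $k$ with $q_k\ge2^{-j}$, and a mixture $\pi^j\in\mathcal C$ that attains this $q_k$.
> 2. Play each $\pi^j$ for $2^e$ rounds. In round $t$, draw $k_t\sim\pi^j$ and compute
> $$\lambda_t=\arg\max_\lambda\Big\{\langle\lambda,S_{t-1}\rangle-tR^*(\lambda)-\frac{\|\lambda\|^2}{2\eta}\Big\},$$
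> $$x_t=\mathbf 1\{U_{tk_t}\ge\langle\lambda_t,A_{tk_t}\rangle\},\qquad S_t=S_{t-1}+x_tA_{tk_t}.$$
> 3. Define $\hat V$ by (1), replacing $\mathbb E[X_k(\lambda)^+]$ by its average over the rounds of this epoch with $k_t\ge k$, or by zero if there are none.
> 4. Keep in $\mathcal C$ the mixtures with $\hat V(\pi)\ge\max_{\mathcal C}\hat V-40B\sqrt{\ell/2^e}$.

Steps 1 and 4 optimize over sparse mixtures. We do not claim a polynomial running time for them.

### 3.4 Regret bound

**Theorem 3.2.**

*(a) On every ladder, Algorithm 1 buys from at most $s\lceil\log_2T\rceil^2$ distinct sources, and*
$$\mathrm{Reg}\lesssim\frac{\sqrt{LB}\;T}{s^{5/4}}+B\sqrt T\log(KT).$$

*(b) There is a universal constant $C$ with the following property. For every $s$, there is a ladder with $\bar u=L=1$ and $K<4s$ on which every algorithm that buys from at most $s$ distinct sources has*
$$\mathrm{Reg}\ge\frac{T}{Cs^{5/4}}-2\sqrt T.$$
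*This holds even if the algorithm knows the distribution and chooses its sources adaptively.*

Up to logarithms, $T^{2/5}$ quality levels are therefore sufficient, and in the worst case necessary, for regret $\sqrt T$.

### 3.5 Sketch of proof

We derive sparsity from a bound on the curvature of $V$. Say that $V$ is *$(\Lambda,\alpha,\nu)$-flat* if the following holds. For every mixture $\pi$, every $\tau>0$ and every set $I$ of $m\ge2$ sources of weight at least $\tau$, there is a vector $h$ supported on $I$ such that
$$\sum_kh_k=0,\qquad\|h\|_\infty\le1,\qquad\|h\|^2\ge m/5,$$
and
$$V(\pi)-\tfrac12\Big[V\big(\pi+\tfrac\tau3h\big)+V\big(\pi-\tfrac\tau3h\big)\Big]\le\Lambda\tau^\alpha m^{-\nu}.\tag{2}$$
We call the left side of (2) the *second difference* of $V$.

**Lemma 3.3.** *If $V$ is $(\Lambda,\alpha,\nu)$-flat with $\alpha>1/2$, $\nu>-1$ and $\alpha+\nu>0$, then $G_s\le C_{\alpha,\nu}\Lambda s^{-\alpha-\nu}$ for all $s$.*

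*Sketch of proof.* Maximize $V(\pi)-\gamma\sum_k\sqrt{\pi_k}$. If many weights were comparable, moving in a flat direction would improve this objective. The maximizer is therefore sparse. Comparing successive values of $\gamma$ bounds its loss. See Appendix B.1.

**Lemma 3.4.** *The function $V$ is always $(L,1,0)$-flat. On a ladder it is also $(9\sqrt{LB},1,\frac14)$-flat.*

*Sketch of proof.* We choose $h$ so that the imbalance is unchanged in the leading eigendirections of $\mathbb E[aa^\top]$. This matrix has trace at most one. The remaining change in acceptance probabilities thus costs about $L/\sqrt m$ per unit of $L^2$ norm, which gives the first claim.

The following heuristic explains the second. A user at distance $\theta$ from the acceptance threshold crosses it about $B/\theta$ times at most along the ladder. Her acceptance probability changes by about $\tau\sqrt{B/\theta}$. Repairing this change costs $\theta$ per unit, and leaving it costs $L/\sqrt m$ per unit. The worst case is $\theta=L/\sqrt m$, where both cost $\tau\sqrt{LB}\,m^{-1/4}$. Appendix B.2 constructs a repair that achieves this bound.

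The two lemmas give the upper bounds of Theorem 3.1. The lower bounds are proved in Appendix C, and Theorem 3.2 in Appendix D.

## 4 Extensions

### 4.1 Other types of fairness penalty

For smooth penalties, such as a squared parity gap, ordering the sources no longer improves the rate.

**Theorem 4.1.** *Suppose that $R$ has a $\beta$-Lipschitz gradient on the convex hull of $0$ and the possible attributes. Then $G_s\lesssim\beta/s^2$. For $\beta\le\bar u$ this is tight, even on ladders.*

We can also change the norm, for instance to measure parity in total variation.

**Theorem 4.2.** *Suppose that the bound on $a$ and the Lipschitz condition on $R$ hold for an arbitrary norm. Then $G_s\lesssim L/\sqrt s$, and on ladders $G_s\lesssim\min\{L/\sqrt s,\sqrt{LB}/s\}$. For $L\le\bar u$, both bounds are tight for the norm $\frac12\|\cdot\|_1$.*

Both proofs are in Appendix E.

### 4.2 Public contexts

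Suppose that a context $z$, with law $\mu$ on a finite set, is observed before the purchase. A plan now specifies a mixture and rules for each $z$, and the penalty applies to the total imbalance.

**Proposition 4.3.** *The upper bounds of Theorem 3.1 hold for the loss from using at most $s$ sources in each context.*

*Proof.* Start from an optimal plan and treat the contexts one at a time. With the other contexts frozen, the objective is a constant plus $\mu(z)$ times the value of a plan in an instance without contexts. That instance has penalty $\delta\mapsto R(\mu(z)\delta+\delta')/\mu(z)$ for a fixed $\delta'$, which is convex and $L$-Lipschitz. Sparsifying it loses at most $\mu(z)$ times the stated bound. Sum over $z$. ∎

## 5 Conclusion

A fairness penalty makes data sources complementary, but this complementarity is limited. A loss of $\varepsilon$ per user is achievable with $O(1/\varepsilon)$ sources in general and $O(\varepsilon^{-4/5})$ on a quality ladder. Both counts are optimal in the worst case. It remains open whether the logarithms in Theorem 3.2 can be removed, and whether its guarantee can be achieved in polynomial time.

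## Appendix A. Technical Lemmas

### A.1 Duality and proof of Lemma 2.1

This part follows the duality argument of [1]. The value $F(\pi,y)$ is the minimum over $\lambda\in\operatorname{dom}R^*$ of
$$\sum_k\pi_k\big(\mathbb E[X_k(\lambda)y_k]-p_k\big)+R^*(\lambda).$$
The rules form a convex, weakly compact subset of $L^2$. Sion's minimax theorem therefore gives (1), and both optima are attained. In particular, $V$ is Lipschitz. By the saddle-point property, there are optimal rules and a vector $\|\lambda\|\le L$ such that
$$y_k=1\ \text{ where }X_k(\lambda)>0,\qquad y_k=0\ \text{ where }X_k(\lambda)<0.\tag{3}$$

Fix a sequence of sources with frequencies $\pi$, and let $\lambda$ minimize (1). Fenchel's inequality gives
$$\mathcal U\le\sum_t\big[(u_t-\langle\lambda,a_t\rangle)x_t-p_{k_t}+R^*(\lambda)\big].$$
Condition on the purchased signals, maximize over $x$ and take expectations. The result is at most $TV(\pi)$, so $\mathrm{OPT}_s\le TV_s$.

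Conversely, apply an optimal $s$-sparse plan independently to each user. Then $\mathbb E\|\sum_ta_tx_t-T\mathbb E[aY]\|\le\sqrt T$, so the expected utility is at least $TV_s-L\sqrt T$. The oracle does at least as well. ∎

### A.2 Choosing a direction

**Lemma A.1.** *Let $Z(\epsilon)$ be a square-integrable random variable that is linear in $\epsilon\in\mathbb R^n$. Let $Q$ be a positive semidefinite quadratic form on $\mathbb R^n$. There is $\epsilon\in[-1,1]^n$ with*
$$\|\epsilon\|^2\ge\frac n3,\qquad Q(\epsilon)\le3\operatorname{tr}Q,\qquad\|\mathbb E[aZ(\epsilon)]\|^2\le\frac3n\,\mathbb E[Z(\epsilon)^2].$$

*Proof.* Put $r=\lfloor n/3\rfloor$ and $\Sigma=\mathbb E[aa^\top]$. Require $\epsilon$ to be orthogonal to the top $r$ eigenvectors of $Q$. Require also $v=\mathbb E[aZ(\epsilon)]$ to be orthogonal to the top $\min(r,d)$ eigenvectors of $\Sigma$. These conditions define a subspace of dimension at least $n/3$.

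Take an extreme point $\epsilon$ of its intersection with $[-1,1]^n$. At least $n/3$ of its coordinates equal $\pm1$. Moreover,
$$Q(\epsilon)\le\frac{\operatorname{tr}Q}{r+1}\|\epsilon\|^2\le3\operatorname{tr}Q.$$
Since $\operatorname{tr}\Sigma\le1$, we have $v^\top\Sigma v\le3\|v\|^2/n$. The last claim follows from
$$\|v\|^4=\big(\mathbb E[\langle v,a\rangle Z]\big)^2\le(v^\top\Sigma v)\,\mathbb E[Z^2].\qquad∎$$

### A.3 A sign matrix

The next lemma is a standard form of Kashin's embedding of $\ell_2$ into $\ell_1$.

**Lemma A.2.** *For every $M\ge1$, there is $W\in\{\pm1\}^{64M\times M}$ whose rows come in opposite pairs and such that $\|Wv\|_1\ge\frac{64M}3\|v\|$ for all $v$.*

*Proof.* Draw $n=32M$ independent uniform sign vectors $b_i$. Khintchine's inequality [17] gives $\mathbb E|\langle b_1,v\rangle|\ge\|v\|/\sqrt2$. By symmetrization and contraction [18],
$$\mathbb E\sup_{\|v\|=1}\Big(\mathbb E|\langle b_1,v\rangle|-\frac1n\sum_i|\langle b_i,v\rangle|\Big)\le2\,\mathbb E\Big\|\frac1n\sum_ib_i\Big\|\le\frac1{2\sqrt2}.$$
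Some realization therefore has $\frac1n\sum_i|\langle b_i,v\rangle|\ge\|v\|/3$ for all $v$. Take the rows $\pm b_i$. ∎

## Appendix B. Proof of the Upper Bounds in Theorem 3.1

### B.1 From flatness to sparsity: proof of Lemma 3.3

Constants in this proof may depend on $\alpha$ and $\nu$. Let $H(\pi)=\sum_k\sqrt{\pi_k}$. For real $r>0$, put $\gamma_r=\Lambda r^{-\alpha-\nu-1/2}$, and let $\pi^r$ maximize $V-\gamma_rH$.

**Size of the support.** Set aside one source of largest weight in $\pi^r$. Let $\tau$ be a power of $1/2$, and suppose that $m\ge1$ of the other sources have weight in $[\tau,2\tau)$. Apply flatness to these sources, adding the one set aside if $m=1$. In either case, the sum of $h_k^2$ over the $m$ sources is at least $m/5$.

For $|v|\le w$, the binomial series gives
$$\sqrt w-\tfrac12\big(\sqrt{w+v}+\sqrt{w-v}\big)\ge\frac{v^2}{8w^{3/2}}.$$
The second difference of $H$ is therefore $\gtrsim m\sqrt\tau$. The second difference of $V-\gamma_rH$ is nonnegative at a maximizer. Hence $\gamma_rm\sqrt\tau\lesssim\Lambda\tau^\alpha m^{-\nu}$, that is,
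$$m\lesssim r\,(r\tau)^{(\alpha-1/2)/(1+\nu)}.$$
Use this bound when $\tau\le1/r$, and use $m\le1/\tau$ otherwise. Both sums over $\tau$ are geometric. Thus, for some constant $C_1$,
$$|\operatorname{supp}\pi^r|\le1+C_1r.$$

**Value.** Let $r_0=s/(2C_1)$. The support of $\pi^{r_0}$ has size at most $\lfloor1+s/2\rfloor\le s$. For $r\ge r_0$, Cauchy–Schwarz gives $H(\pi^{2r})\le\sqrt{1+2C_1r}\lesssim\sqrt r$. By optimality of $\pi^r$,
$$V(\pi^{2r})-V(\pi^r)\le\gamma_rH(\pi^{2r})\lesssim\Lambda r^{-\alpha-\nu}.$$
Also, $V(\pi^r)\ge V_K-\gamma_r\sqrt K$, which tends to $V_K$ as $r\to\infty$. Summing over $r=2^jr_0$, $j\ge0$, gives $V_K-V(\pi^{r_0})\lesssim\Lambda s^{-\alpha-\nu}$. ∎

### B.2 Flatness: proof of Lemma 3.4

Label the sources of $I$ as $1,\dots,m$, keeping their order. Put $n=\lfloor m/2\rfloor\ge m/3$. Given $\epsilon\in[-1,1]^n$, set
$$h_{2j}=\epsilon_j,\qquad h_{2j-1}=-\epsilon_j\qquad(j\in[n]),$$
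and set all other coordinates to zero. If $\|\epsilon\|^2\ge n/3$, then $\|h\|^2\ge m/5$. Fix optimal rules $y$ for $\pi$ that satisfy (3).

**Arbitrary sources.** Let $Z(\epsilon)=\sum_kh_ky_k=\sum_j\epsilon_j(y_{2j}-y_{2j-1})$ and $Q(\epsilon)=\mathbb E[Z(\epsilon)^2]$. Then $\operatorname{tr}Q\le n$, so Lemma A.1 gives $\epsilon$ with $\|\mathbb E[aZ]\|\le3$.

Keep the rules $y$ under both mixtures $\pi\pm\frac\tau3h$. The linear terms of $F$ cancel in the average. With $\delta=\mathbb E[aY]$ and $v=\frac\tau3\mathbb E[aZ]$, the second difference of $V$ is at most
$$\tfrac12\big[R(\delta+v)+R(\delta-v)\big]-R(\delta),\qquad\text{where }\|v\|\le\tau.\tag{4}$$
This is at most $L\tau$.

**Ladders: counting reversals.** Let $\omega$ be an independent uniform variable on $(0,1)$, and replace $y_k$ by $\mathbf 1\{\omega\le y_k\}$. Allowing rules to depend on $\omega$ does not change $V$, since one can average over $\omega$. Let $\mathcal F_k=\sigma(c_k,\omega)$. Then
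$$X_k=X_k(\lambda)=\mathbb E[u-\langle\lambda,a\rangle\mid\mathcal F_k]$$
is a martingale bounded by $B$, and $y_kX_k=X_k^+$.

Call $k\in\{2,\dots,m\}$ a *reversal* if $y_k\ne y_{k-1}$. Let $\sigma_1<\dots<\sigma_N$ be the reversals. We have
$$X_k^+-X_{k-1}^+=y_{k-1}(X_k-X_{k-1})+|X_k|\,\mathbf 1\{y_k\ne y_{k-1}\}.$$
Taking expectations and summing gives the discrete Tanaka bound
$$\mathbb E\sum_{i=1}^N|X_{\sigma_i}|\le B.\tag{5}$$

**The repair.** Put $\xi_i=\epsilon_j(y_{2j}-y_{2j-1})$ if $\sigma_i=2j$, and $\xi_i=0$ if $\sigma_i$ is odd. Thus $\sum_kh_ky_k=\sum_i\xi_i$. For a parameter $\kappa\in(0,1]$, define
$$w_0=0,\qquad w_i=(1-\kappa)w_{i-1}+\xi_i.$$
Note that $|w_i|\le1/\kappa$.

A correction at source $k$ is *admissible* if it is nonpositive when $y_k=1$ and nonnegative when $y_k=0$. At reversal $i$ we issue the correction $-\kappa w_i$. We place it at source $\sigma_i$ if it is admissible there. Otherwise we place it at $\sigma_{i+1}$, where it must be admissible, or drop it if there is no further reversal.

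Let $g_k$ be the total correction placed at source $k$. It depends only on $y_1,\dots,y_k$, so it is $\mathcal F_k$-measurable. It is admissible and vanishes outside the reversals. Moreover,
$$|g_{\sigma_i}|\le\kappa(|w_{i-1}|+|w_i|)\le2.$$

Set $\pi'=\pi+\frac\tau3h$ and $y'_k=y_k+\tau g_k/(3\pi'_k)$ for $k\in I$, leaving the other rules unchanged. Since $\pi'_k\ge2\tau/3$ on $I$, all rules lie in $[0,1]$. The new plan satisfies $Y'=Y+\frac\tau3D$, where $D=\sum_k(h_ky_k+g_k)$.

The recursion gives $\sum_i\xi_i=w_N+\kappa\sum_{i<N}w_i$. Every correction except possibly the last is placed. Therefore
$$D\in\{w_N,\ (1-\kappa)w_N\}.\tag{6}$$

**Cost of the repair.** Admissibility gives $X_kg_k=-|X_kg_k|$. Write $u=(u-\langle\lambda,a\rangle)+\langle\lambda,a\rangle$. Using $\|\lambda\|\le L$ and the Lipschitz property of $R$, we obtain
$$F(\pi',y')-F(\pi,y)\ge\frac\tau3\Big[\sum_kh_k(\mathbb E X_k^+-p_k)-\mathbb E\sum_k|X_kg_k|-2L\|\mathbb E[aD]\|\Big].\tag{7}$$

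The reversals do not depend on $\epsilon$, and distinct reversals involve distinct coordinates of $\epsilon$. Each $w_i$ is thus a random linear form in $\epsilon$, whose squared coefficients sum to at most $\sum_{l\ge0}(1-\kappa)^{2l}\le1/\kappa$. By (5), the quadratic form
$$Q(\epsilon)=\mathbb E[w_N^2]+\frac1{2B}\,\mathbb E\sum_{i=1}^N|X_{\sigma_i}|\,(w_{i-1}^2+w_i^2)$$
has trace at most $2/\kappa$.

Apply Lemma A.1 with this $Q$ and $Z=w_N$, so that $Q(\epsilon)\le6/\kappa$. Cauchy–Schwarz and (5) give
$$\mathbb E\sum_k|X_kg_k|\le\kappa\sqrt B\sqrt{4B\,Q(\epsilon)}\le B\sqrt{24\kappa}.$$
By (6),
$$\|\mathbb E[aD]\|\le\|\mathbb E[aw_N]\|+\kappa\,\mathbb E|w_N|\le\sqrt{\frac{18}{\kappa n}}+\sqrt{6\kappa}.$$

The same bounds hold for $-\epsilon$. Averaging (7) over $\pm\epsilon$ cancels its first sum. The second difference of $V$ is therefore at most
$$\frac\tau3\Big(10B\sqrt\kappa+\frac{9L}{\sqrt{\kappa n}}\Big).\tag{8}$$
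Choose $\kappa=L/(B\sqrt n)\le1$. Then (8) equals $\frac{19}3\tau\sqrt{LB}\,n^{-1/4}$, which is at most $9\tau\sqrt{LB}\,m^{-1/4}$. ∎

## Appendix C. Proof of the Lower Bounds in Theorem 3.1

We first assume that $L\le\bar u$.

### C.1 A common construction

Let $K$ be the power of two in $[2s,4s)$, and let $M\le K$ be a power of two. Let $\Gamma$ be block diagonal, with $K/M$ copies of the matrix of Lemma A.2. It has $d=64K$ rows, and
$$\|\Gamma v\|_1\ge\tfrac{64}3\sqrt M\,\|v\|_1\qquad\text{for all }v.$$
With $\pi^0$ the uniform mixture, define
$$\rho_{ik}=\tfrac12+\tfrac18\big(\Gamma_{ik}-(\Gamma\pi^0)_i\big)\in\big[\tfrac14,\tfrac34\big].$$
Each column of $\rho$ has mean $1/2$.

A user belongs to a uniformly random group $i\in[d]$, and $a=e_i-\mathbf 1/d$ is her centered one-hot encoding. The penalty is $R(\delta)=L\|\delta\|$. Below we construct sources such that, for some $\theta>0$,
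$$\Pr(U_k>0\mid i)=\rho_{ik},\qquad|U_k|\ge\theta.\tag{9}$$
We set the prices to $p_k=\mathbb E U_k^+-\mathbb E U_1^+$.

Let $y_k^0=\mathbf 1\{U_k>0\}$ and $v_k=\mathbb E[ay_k^0]$. Then $\sum_k\pi_kv_k=\Gamma(\pi-\pi^0)/(8d)$. The plan $(\pi^0,y^0)$ has zero penalty, so $V_K=\mathbb E U_1^+$. On the other hand, every $s$-sparse $\pi$ has $\|\pi-\pi^0\|_1\ge1$, and hence
$$\Big\|\sum_k\pi_kv_k\Big\|_1\ge\zeta:=\frac{\sqrt M}{24K}.\tag{10}$$

Take any rules $y$ for such a mixture, and put $b=\sum_k\pi_k\mathbb E|y_k-y_k^0|$. Departing from $y^0$ loses at least $\theta b$ in utility. Since $\|a\|_1\le2$, it changes the imbalance by at most $2b$ in $\ell_1$ norm. Thus
$$V_K-F(\pi,y)\ge\theta b+\frac L{\sqrt d}(\zeta-2b)^+\ge\chi\zeta,\qquad\chi:=\min\Big\{\frac\theta2,\frac L{\sqrt d}\Big\}.\tag{11}$$

### C.2 Arbitrary sources

Take $M=K$. Let $u$ be uniform on $\{\pm\bar u\}$ and independent of $i$. Source $k$ reveals $i$ and a bit that equals one with probability $\rho_{ik}+u/(4\bar u)$.

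Then $U_k=\bar u/(4\rho_{ik})$ when the bit is one, and $U_k=-\bar u/(4(1-\rho_{ik}))$ otherwise. So (9) holds with $\theta=\bar u/3$, and all prices are zero. By (11), $G_s\ge L/(192K)$.

### C.3 Ladders

By scaling, take $\bar u=1$, and put $\theta=1/(8M)$. Given $i$, we construct a Markov chain $U_0,\dots,U_K$ on $\{-1,-\theta,\theta,1\}$. It starts uniformly on $\{\pm\theta\}$, and we put $\rho_{i0}=1/2$. At step $k$, let $f=\rho_{ik}-\rho_{i,k-1}$.

- If $f\ge0$, move probability mass $f$ from $-\theta$ to $\theta$, and mass $2\theta f/(1-\theta)$ from $-\theta$ to $-1$.
- If $f<0$, move mass $|f|$ from $\theta$ to $-\theta$, and mass $2\theta|f|/(1-\theta)$ from $\theta$ to $1$.

All other mass stays in place. Each step preserves conditional means, and changes the mass of the positive states by $f$.

We check that the moves are feasible. A row of $\Gamma$ has $M$ nonzero entries, so
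$$\sum_{k=1}^K|\rho_{ik}-\rho_{i,k-1}|\le\frac14+\frac M4\le\frac M2.$$
The total mass sent to $\pm1$ is therefore at most $\theta M/(1-\theta)\le1/7$. After each step, each sign carries mass at least $1/4$. The masses at $\pm\theta$ thus remain positive.

Set $u=U_K$ and $c_k=(i,U_0,\dots,U_k)$. This is a ladder with $\mathbb E[u\mid c_k]=U_k$, and it satisfies (9). Its prices are nondecreasing by Jensen's inequality.

Undoing the scaling gives $\theta=\bar u/(8M)$. Let $M$ be the largest power of two not exceeding $\min\{K,\bar u\sqrt K/L\}$. Then $\chi\ge L/(16\sqrt K)$, and (11) yields
$$G_s\ge\chi\zeta\ge\frac{L\sqrt M}{384K^{3/2}}\gtrsim\min\Big\{\frac Ls,\frac{\sqrt{L\bar u}}{s^{5/4}}\Big\}.$$
Since $B\le2\bar u$, this is the required bound.

### C.4 The case $L>\bar u$

Take either instance above, with utility bound and Lipschitz constant both equal to $L/2$. Define a new instance with the same sources and prices, zero utility, and
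$$a'=\frac1{\sqrt2}\Big(a,\frac{2u}L\Big),\qquad R'(\delta,\delta_0)=\frac L{\sqrt2}\big(\|\delta\|-\delta_0\big).$$
Then $\|a'\|\le1$, the penalty $R'$ is convex and $L$-Lipschitz, and every plan keeps its value. The gaps are $\gtrsim L/s$ and $\gtrsim Ls^{-5/4}$ respectively. As $B<2L$, this completes the proof. ∎

## Appendix D. Proof of Theorem 3.2

### D.1 Upper bound

**Allocation part.** Define
$$\Phi_t(S)=\max_\lambda\Big\{\langle\lambda,S\rangle-tR^*(\lambda)-\frac{\|\lambda\|^2}{2\eta}\Big\},\qquad\Phi_0(0)=0.$$
For $t\ge1$, the function $\Phi_t$ is the conjugate of a $(1/\eta)$-strongly convex function. Its gradient is therefore $\eta$-Lipschitz, and equals $\lambda_t$ at $S_{t-1}$. Hence
$$\Phi_t(S_t)\le\Phi_{t-1}(S_{t-1})-R^*(\lambda_t)+x_t\langle\lambda_t,A_{tk_t}\rangle+\frac\eta2.$$
Also, $\Phi_T(S_T)\ge TR(S_T/T)-L^2/(2\eta)$. Summing gives
$$TR(S_T/T)\le\sum_t\big[x_t\langle\lambda_t,A_{tk_t}\rangle-R^*(\lambda_t)\big]+L\sqrt T.$$

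The vectors $x_t(a_t-A_{tk_t})$ are martingale differences with second moment at most one. Replacing $S_T$ by $\sum_ta_tx_t$ thus costs at most $L\sqrt T$ in expectation.

Let $\pi_t$ be the mixture played in round $t$. Both $\pi_t$ and $\lambda_t$ are determined before that round. By the choice of $x_t$ and by (1),
$$\mathbb E[\mathcal U]\ge\sum_t\mathbb E[V(\pi_t)]-2L\sqrt T.\tag{12}$$

**Number of sources.** Epoch $e$ starts only if $2^e<T/J+2\le T$. There are at most $J$ epochs, each using $J$ mixtures with at most $s$ sources each.

**Estimation.** Consider a completed epoch $e$, and condition on the preceding epochs. Let $\mathrm{err}_k$ be the error in estimating $\mathbb E[X_k(\lambda)^+]$, maximized over $\|\lambda\|\le L$. We claim that, for each $k$ with $q_k>0$, with probability at least $1-2(KT)^{-2}$,
$$\mathrm{err}_k\le10B\sqrt{\frac\ell{2^eq_k}}.\tag{13}$$

If $2^eq_k\le32\ell$, this follows from $\mathrm{err}_k\le B$. Otherwise $q_k\ge2^{-J}$, so some $j\in[J]$ has $q_k/2\le2^{-j}\le q_k$. The mixture $\pi^j$ gives mass at least $q_k/2$ to the sources $k,\dots,K$. By Chernoff's bound, the number $n_k$ of samples of source $k$ is at least $2^eq_k/4$, except with probability $\exp(-2\ell)$.

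Given the source draws of the epoch, these samples are i.i.d. Symmetrization and contraction [18] bound the conditional mean of $\mathrm{err}_k$ by $4B/\sqrt{n_k}$. By McDiarmid's inequality, $\mathrm{err}_k\le5B\sqrt{\ell/n_k}$ except with probability $\exp(-2\ell)$. This proves (13).

With probability at least $1-2/T$, (13) holds for all these sources and all completed epochs. For $\pi\in\mathcal C$ and $\pi_k>0$, we have $q_k\ge\bar\pi_k$ and $\pi_k/\sqrt{\bar\pi_k}\le2(\sqrt{\bar\pi_k}-\sqrt{\bar\pi_{k+1}})$. Therefore, on this event,
$$|\hat V(\pi)-V(\pi)|\le\sum_k\pi_k\,\mathrm{err}_k\le20B\sqrt{\ell/2^e}.$$

**Elimination.** By (1), the values of $V(\pi)+\langle p,\pi\rangle$ lie in an interval of length $B$. The initial set $\mathcal C$ thus contains an optimal $s$-sparse mixture, and all its members have value at least $V_s-2B$.

On the event above, that optimal mixture is never eliminated. Every survivor of epoch $e$ then has value at least $V_s-80B\sqrt{\ell/2^e}$. The last epoch satisfies $2^e\le3T/J$, so
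$$\sum_t\mathbb E[V_s-V(\pi_t)]\lesssim BJ+\sum_eJB\sqrt{\ell\,2^e}\lesssim B\sqrt{J\ell T}\lesssim B\sqrt T\log(KT).$$
Together with (12) and Lemma 2.1, this gives $\mathrm{Reg}\le TG_s+O(B\sqrt T\log(KT))$. Theorem 3.1 completes the proof of (a). ∎

### D.2 Lower bound

Use the ladder of Appendix C.3 with $\bar u=L=1$, and put $x_t^0=\mathbf 1\{U_{tk_t}>0\}$. Every source satisfies $\mathbb E U_k^+-p_k=V_K$. Hence any algorithm has
$$\mathbb E[\mathcal U]\le TV_K-\theta\,\mathbb E\sum_t|x_t-x_t^0|-\frac1{\sqrt d}\,\mathbb E\Big\|\sum_ta_tx_t\Big\|_1\le TV_K-\chi\,\mathbb E\Big\|\sum_ta_tx_t^0\Big\|_1.$$

The vectors $a_tx_t^0-v_{k_t}$ are martingale differences with second moment at most one. The empirical mixture of the sources is always $s$-sparse. By (10),
$$\mathbb E\Big\|\sum_ta_tx_t^0\Big\|_1\ge T\zeta-\sqrt{dT}.$$
Since $\chi\le1/\sqrt d$, Lemma 2.1 gives $\mathrm{Reg}\ge T\chi\zeta-2\sqrt T$. Finally, $\chi\zeta\gtrsim s^{-5/4}$ by Appendix C.3. ∎

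## Appendix E. Other Penalties

### E.1 Proof of Theorem 4.1

Expression (4) is at most $\beta\tau^2/2$. So $V$ is $(\beta/2,2,0)$-flat, and Lemma 3.3 gives the upper bound.

For the lower bound, use the ladder of Appendix C.3 with $M=K$ and $R(\delta)=\frac\beta2\|\delta\|^2$. The argument for (11) bounds the loss from below by
$$\theta b+\frac\beta{2d}\big((\zeta-2b)^+\big)^2\ge\min\Big\{\frac{\theta\zeta}4,\frac{\beta\zeta^2}{8d}\Big\}\gtrsim\min\Big\{\frac{\bar u}{K^{3/2}},\frac\beta{K^2}\Big\}.$$
For $\beta\le\bar u$, this is $\gtrsim\beta/s^2$. ∎

### E.2 Proof of Theorem 4.2

Measure $\lambda$ in the dual norm. Appendix B.2 uses the Euclidean structure of the attributes only through the last inequality of Lemma A.1. Replace it by $\|\mathbb E[aZ]\|^2\le\mathbb E[Z^2]$, which holds for every norm.

In (4) we now have $\|v\|\le\tau\sqrt m$, so $V$ is $(L,1,-\frac12)$-flat. On a ladder, (8) becomes $\frac\tau3(10B\sqrt\kappa+5L/\sqrt\kappa)$. Taking $\kappa=L/B$ shows that $V$ is $(5\sqrt{LB},1,0)$-flat. Lemma 3.3 gives both upper bounds.

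For the lower bounds, use $R(\delta)=\frac L2\|\delta\|_1$ in Appendix C. The argument for (11) then gives $G_s\ge\frac12\min\{\theta,L\}\,\zeta$. For the sources of Appendix C.2, this is $\gtrsim L/\sqrt s$. For the ladder, let $M$ be the largest power of two not exceeding $\min\{K,\bar u/L\}$. Then $\theta\ge L/8$, and
$$G_s\gtrsim\frac{L\sqrt M}K\gtrsim\min\Big\{\frac L{\sqrt s},\frac{\sqrt{LB}}s\Big\}.\qquad∎$$
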